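# Boost-and-Skip Is Worst-Case Optimal for the Integrated Minority Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Minority samples are the rare instances of a data distribution. Boost-and-Skip generates them by starting the reverse diffusion late and from inflated noise. It rivals guided samplers in experiments, but its low-density effect was originally proved only for Gaussian data. We determine the best approximation ratio for minority generation with exact scores, and show that Boost-and-Skip attains it. Our objective is the minority score, or denoising error, integrated uniformly over the signal amplitude $s$ and evaluated with the best denoiser for the generated distribution.

For every compactly supported data distribution, as the boost tends to infinity, Boost-and-Skip attains at least $2/\pi$ of the largest score of any distribution on the data support. A truncated version holds at every finite boost, up to a norm term that vanishes for data on a centered sphere. Conversely, in high dimension $d$, no sampler that stays near the support and makes at most $e^{c(\varepsilon)d}$ queries can guarantee $2/\pi+\varepsilon$. This holds even with exact scores and their derivatives. For the weightings $s^a\,ds$ with $0<|a|<1$, the large-boost ratio is at least of order $d^{-|a|}$, which is optimal among such samplers with polynomially many queries, up to a logarithmic factor. The lower bounds are worst-case statements and use a component of extremely small mass.

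## 1. Introduction

Diffusion models retain rare features of their training data, but standard sampling seldom reveals them. Minority generation asks for a sampler that favors these features while remaining on the data manifold. Leading methods use guidance, computed from an external classifier (Sehwag et al., 2022; Um et al., 2023) or by differentiating the denoiser (Um & Ye, 2024).

Um, Kim & Ye (2025) found a much cheaper alternative. Their sampler, Boost-and-Skip, enlarges the initial variance and omits the first timesteps. It performs about as well as guided methods, and for Gaussian data it provably inflates the output variance. Two questions remain. What does it achieve for general data? And how much more could an expensive guided sampler guarantee?

In this work, we answer both questions for an objective built from the minority score of Um et al. (2023). The boosted noise acts as a random linear reward, so Boost-and-Skip maximizes a regularized correlation with Gaussian noise. That correlation is comparable to the integrated denoising error. The sharp comparison is not ours: it comes from recent work on Gaussian processes (Appendix A.1), and we prove the variant that we need. Our main technical result is that no efficient sampler can avoid the loss in this comparison.

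Our contributions, all for exact scores, are as follows:

- We prove that Boost-and-Skip attains the ratio $2/\pi$ in the large-boost limit for every compactly supported distribution. We also give a finite-boost guarantee for every distribution with a finite second moment.
- We prove that guaranteeing any larger constant ratio while staying near the support takes exponentially many queries. The bound allows exact derivatives, arbitrarily large inputs and unlimited computation.
- For every other power weighting of the noise levels, we determine the best polynomial-query ratio up to a logarithmic factor. The same sampler attains all of these ratios.

## 2. Background

Let $p$ be a data distribution on $\mathbb R^d$ with finite second moment and support $\mathcal S$. Throughout, $Z$ and $Z'$ are standard Gaussian vectors, $\mathbb B$ is the closed unit ball, and $h_A(y)=\sup_{x\in A}\langle y,x\rangle$. For $y\in\mathbb R^d$ and $\xi\ge0$, define

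$$\pi_{y,\xi}(dx)\propto e^{\langle y,x\rangle-\xi|x|^2/2}\,p(dx).$$

**Boost-and-Skip.** The variance-preserving diffusion has marginals $\alpha(t)x(0)+\sqrt{1-\alpha(t)^2}\,Z$. With the exact score, its reverse SDE outputs a draw from the posterior of $x(0)$ given the starting state (Song et al., 2020). Boost-and-Skip starts from $\gamma Z$ at a time $T_{\rm skip}$ with $\alpha=\alpha(T_{\rm skip})\in(0,1)$. Its output $X$ therefore satisfies

$$X\mid Z\sim\pi_{\lambda Z,\xi},\qquad \lambda=\frac{\gamma\alpha}{1-\alpha^2},\qquad \xi=\frac{\alpha^2}{1-\alpha^2}.\tag{1}$$

We write $q$ for the law of $X$. The first denoised estimate $\bar X=\mathbb E[X\mid Z]$ costs one score evaluation.

**Gaussian channels.** For $V\sim\nu$ independent of $Z'$, set

$$\mathrm{mmse}_\nu(s)=\mathbb E\big|V-\mathbb E[V\mid sV+Z']\big|^2,\qquad I_\nu(\sigma)=I(V;V+\sigma Z').$$

The I-MMSE formula states that $I_\nu(1/s)=\int_0^s r\,\mathrm{mmse}_\nu(r)\,dr$ (Guo et al., 2005). We apply functionals of laws also to random vectors.

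## 3. Analysis

### 3.1. Towards an objective for minority generation

The minority score declares a point rare when a denoiser reconstructs it poorly (Um et al., 2023; Um & Ye, 2024). We use squared error and integrate over noise levels. For a family of denoisers $D=(D_s)$, let

$$\ell_D(x)=\int_0^\infty\mathbb E|x-D_s(sx+Z')|^2\,ds .$$

With $D$ fixed, a sampler could score well by repeating one outlier. Such samples would stop being rare once they were added to the training set. We therefore use the score that survives retraining:

$$\mathcal M(\nu)=\inf_D\mathbb E_\nu\,\ell_D=\int_0^\infty\mathrm{mmse}_\nu(s)\,ds=\int_0^\infty I_\nu(\sigma)\,d\sigma .$$

A lower bound on $\mathcal M$ holds for every denoiser, including the pretrained one. For $|a|<1$ and $R\in[0,\infty]$, we also define

$$\mathcal M^{(a)}(\nu)=\int_0^\infty s^a\,\mathrm{mmse}_\nu(s)\,ds=(1-a)\int_0^\infty\sigma^{-a}I_\nu(\sigma)\,d\sigma,\tag{2}$$

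$$\mathcal M_R(\nu)=\int_0^\infty\min\{I_\nu(\sigma),R\}\,d\sigma .$$

The truncated score $\mathcal M_R$ integrates the denoising error until $R$ nats of the sample have been revealed. Let $\mathrm{OPT}^{(a)}(p)$ be the supremum of $\mathcal M^{(a)}(\nu)$ over laws on $\mathcal S$, and let $\mathrm{OPT}=\mathrm{OPT}^{(0)}$.

Even exact temperature sampling has no guarantee for this objective. Let $p$ be uniform on $N$ points of $N^{-1}\mathbb B$ and one unit vector. Every temperature returns $p$ itself, and $\mathcal M(p)=O(\sqrt{d/N})$, whereas $\mathrm{OPT}(p)$ stays bounded below.

Our analysis passes through the maximal Gaussian correlation

$$\mathcal W_R(\nu)=\sup\{\mathbb E\langle V,Z\rangle:\ V\sim\nu,\ I(V;Z)\le R\}.$$

**Proposition 3.1.** *For every $\nu$ with finite second moment and every $R\in[0,\infty]$,*

$$\tfrac2\pi\,\mathcal M_R(\nu)\le\mathcal W_R(\nu)\le\mathcal M_R(\nu).$$

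Optimal constants for the untruncated and entropically regularized comparisons appear in arXiv:2612.49174. We regard Proposition 3.1 as a variant of those results and claim no priority for it. Appendix B.6 gives a full proof.

### 3.2. Boost-and-Skip: a guarantee beyond Gaussian data

We first compare a fixed setting of the sampler with an arbitrary competitor.

**Theorem 3.2 (finite boost).** *Let $p$ have a finite second moment, and fix $\gamma>0$ and $\alpha\in(0,1)$. Then $K=\mathrm{KL}(q\|p)$ and $R=I(X;Z)$ are finite. For every $\nu$ with finite second moment and every finite $R'\ge0$,*

$$\mathcal M_R(q)\ge\frac2\pi\mathcal M_{R'}(\nu)+\frac{K+R-\mathrm{KL}(\nu\|p)-R'}{\lambda}-\frac{\alpha}{2\gamma}\big(\mathbb E_\nu|x|^2-\mathbb E_q|x|^2\big).$$

*In particular, if $p$ lies on a sphere centered at the origin, then $\mathcal M_R(q)\ge\frac2\pi\mathcal M_R(\nu)$ whenever $\mathrm{KL}(\nu\|p)\le\mathrm{KL}(q\|p)$.*

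See Appendix B.2 for the proof. The statement shows the role of both modifications. Skipping keeps $\alpha$, and hence $\lambda$, away from zero. Boosting increases $\lambda$ and suppresses the norm term. In the limit, the weights of $p$ no longer matter.

**Theorem 3.3 (large boost).** *Let $p$ have compact support and fix $\alpha\in(0,1)$. As $\gamma\to\infty$, both $V=X$ and $V=\bar X$ converge in $L^2$ to $X^*=\arg\max_{x\in\mathcal S}\langle Z,x\rangle$, and*

$$\liminf\mathcal M(V)\ge\frac2\pi\,\mathrm{OPT}(p),\qquad \liminf\mathcal M^{(a)}(V)\ge\frac{1-|a|}{70}\,d^{-|a|}\,\mathrm{OPT}^{(a)}(p)\quad(|a|<1).$$

See Appendix B.3 for the proof. Experiments often measure rarity by distances to nearest neighbors, and classical chaining gives a counterpart for this measure. Call sets $S_0,S_1,\ldots\subset\mathcal S$ *reference sets* if $|S_0|=1$ and $1\le|S_j|\le2^{2^j}$. Put $\mathcal N_S(x)=\sum_j2^{j/2}\mathrm{dist}(x,S_j)$.

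**Corollary 3.4.** *There is a universal $c>0$ such that, for compact $\mathcal S$,*

$$\inf_S\mathbb E\,\mathcal N_S(X^*)\ge c\,\sup_{\nu\text{ on }\mathcal S}\ \inf_S\mathbb E_\nu\,\mathcal N_S .$$

### 3.3. Rationale behind the factor $2/\pi$

We now show that guidance cannot improve the worst-case guarantee.

**Query model.** Let $p$ be supported in $\mathbb B$. An *order-$m$ query* is a pair $(y,\xi)\in\mathbb R^d\times[0,\infty)$. It returns the exact values

$$\int P(x)\,e^{\langle y,x\rangle-\xi|x|^2/2}\,p(dx)\qquad\text{for all monomials $P$ of degree at most }m .$$

These determine the noisy density, the score, and the input derivatives of the denoiser up to order $m-1$. Backpropagation through the exact denoiser is thus covered by $m=2$.

A *sampler* is any measurable, randomized, adaptive procedure that outputs $\hat X\in\mathbb B$. It is *$\delta$-valid* for $p$ if $\mathbb E\,\mathrm{dist}(\hat X,\mathcal S)^2\le\delta^2$. By Theorem 3.3, $\bar X$ is a one-query sampler that is $\delta$-valid once the boost is large enough for the given $p$.

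**Theorem 3.5 (matching lower bounds).**

*(i) For every $\varepsilon>0$ there are $c,\delta>0$ with the following property. For all large $d$ and every $m\ge1$, there is a family $\mathcal P$ of distributions on $\mathbb B$ such that every sampler that makes at most $e^{cd}$ order-$m$ queries and is $\delta$-valid on $\mathcal P$ satisfies*

$$\mathcal M(\hat X)\le\Big(\frac2\pi+\varepsilon\Big)\mathrm{OPT}(p)\qquad\text{for some }p\in\mathcal P .$$

*(ii) For $0<|a|<1$ there are $c_a,C_a>0$ with the following property. For all large $d$ and $d\le Q\le e^{c_ad}$, the same statement holds with $Q$ queries, with $\delta=d^{-1/(1-|a|)}$, and with the conclusion*

$$\mathcal M^{(a)}(\hat X)\le C_a\Big(\frac{\log Q}{d}\Big)^{|a|}\mathrm{OPT}^{(a)}(p).$$

See Appendix B.5 for the proof. The family is fixed before the sampler, so the sampler may know the family and use any boost. Theorems 3.3 and 3.5 show that one query and exponentially many queries have the same worst-case ratio. They also single out our weighting: among the powers $s^a$ with $|a|<1$, only $a=0$ admits a dimension-free ratio with polynomially many queries.

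The construction has two ingredients.

**Geometric shielding.** A visible set of well-spread points has Gaussian width $w$, and no law on it scores much more than $w$. A hidden sphere of slightly smaller width scores about $\frac\pi2w$. For almost every orientation of the sphere, a given query favors some visible point over all hidden ones.

**Masking exact answers.** Shielding alone is insufficient, because a sampler can combine exact answers to cancel the visible part. We prevent this by splitting each visible point into finitely many atoms with random weights. A uniform inequality for exponential polynomials (Lemma B.2) shows that no linear combination of shielded queries isolates the hidden part.

## 4. Conclusion

With exact scores and compactly supported data, Boost-and-Skip attains the optimal worst-case ratio $2/\pi$ for the integrated minority score in the large-boost limit. For the other power weightings, it is optimal among valid polynomial-query samplers up to a logarithmic factor.

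There are three limitations. First, worst-case optimality does not prevent guidance from helping on a particular dataset. Second, the guarantees use exact scores at boosted inputs, where a trained network may be inaccurate. Third, masking exact answers gives the hidden component a positive mass that we do not quantify. Remark B.4 gives an explicit mass when answers have finite precision.

## Impact Statement

This work is theoretical. It shows that a large boost exposes extreme points of the data support, however small their weights. This may help to audit coverage, but it may also expose rare records that a model has memorized.

## A. Additional Discussions

### A.1. Related work

Other routes to diverse diffusion sampling include tempering (Skreta et al., 2025; P. Li et al., 2026), variance tilting (Azangulov et al., 2026) and optimized initialization (X. Li et al., 2026). We know of no earlier approximation ratio or query lower bound for diffusion samplers under our objective. Equation (1) is a soft form of Perturb-and-MAP (Papandreou & Yuille, 2011).

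Zadik (2026) used the integrated MMSE to prove the majorizing measure theorem, bounding it by twice the Gaussian width. Liu (2026) compared $\mathcal W_R$ with a truncated rate-distortion integral, up to universal constants. Explicit two-sided comparisons appear in arXiv:2612.31552, and optimal ones in arXiv:2612.49174. These papers study the functionals themselves. Our question is which values a sampler can reach with score queries.

Hiding a randomly rotated body is a standard device in oracle lower bounds for convex geometry (Brieden et al., 2001). Xun & Price (2026) prove query lower bounds for ordinary diffusion sampling with estimated scores. The compactness step of Lemma B.2 uses the method of Bautin ideals (Françoise & Yomdin, 1997).

## B. Proofs

### B.1. Elementary bounds

Let $g_a=\int_0^\infty s^a(1+s^2)^{-1}ds$, so that $g_0=\pi/2$.

**Lemma B.1.** *Fix $|a|<1$.*

1. *If $V\in\mathbb R^n$ and $\mathbb E|V|^2\le\Delta^2$, then $\mathcal M^{(a)}(V)\le g_a\Delta^{1-a}n^{(1+a)/2}$. Equality holds for $\mathcal N(0,\Delta^2\mathrm{Id}/n)$.*
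2. *If $V$ lies in a finite set $A\subset\mathbb B$, then $\mathcal M^{(a)}(V)\le(2\log|A|)^{(1+a)/2}/(1+a)$.*
3. *For jointly distributed $V_1,V_2$ and $0<\tau<1$,*
$$\mathcal M^{(a)}(V_1+V_2)\le(1-\tau)^{-1}\mathcal M^{(a)}(V_1)+\tau^{-1}\mathcal M^{(a)}(V_2).$$
*The same holds for $\mathcal M_R$.*
4. *The uniform law on a sphere of radius $r$ in $\mathbb R^n$ has $\mathcal M^{(a)}\ge(1-o(1))g_ar^{1-a}n^{(1+a)/2}$ as $n\to\infty$.*

*Proof.* (1) A linear estimator has error at most $\Delta^2/(1+s^2\Delta^2/n)$, and it is optimal in the Gaussian case.

(2) Insert $I_V(\sigma)\le\min\{\log|A|,1/(2\sigma^2)\}$ into (2).

(3) Send $V_1,V_2$ through independent channels with noise variances $(1-\tau)\sigma^2$ and $\tau\sigma^2$, and add the outputs. Data processing and subadditivity give

$$I_{V_1+V_2}(\sigma)\le I_{V_1}(\sqrt{1-\tau}\,\sigma)+I_{V_2}(\sqrt\tau\,\sigma).$$

Now integrate and change variables.

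(4) By homogeneity, take $r=\sqrt n$. Write $Z=\sqrt n\,Z/|Z|+V_2$, where $\mathbb E|V_2|^2\le2$. Apply (1) and (3), and let first $n\to\infty$ and then $\tau\to0$. ∎

### B.2. Proof of Theorem 3.2

By the Gibbs variational principle, $\pi_{\lambda z,\xi}$ maximizes

$$\mu\mapsto\int\Big(\lambda\langle z,x\rangle-\frac\xi2|x|^2\Big)d\mu-\mathrm{KL}(\mu\|p).$$

Comparing with $\mu=p$ shows that its second moment and its divergence from $p$ are $O(1+|z|^2)$. For any coupling of $V\sim\nu$ with $Z$, the chain rule gives

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(V\mid Z)\,\|\,p\big)=I(V;Z)+\mathrm{KL}(\nu\|p).$$

Hence $K$ and $R$ are finite. Averaging the variational inequality over $Z$ gives

$$\lambda\mathbb E\langle X,Z\rangle-\frac\xi2\mathbb E|X|^2-R-K\ \ge\ \lambda\mathbb E\langle V,Z\rangle-\frac\xi2\mathbb E|V|^2-I(V;Z)-\mathrm{KL}(\nu\|p).$$

Take the supremum over couplings with $I(V;Z)\le R'$. Proposition 3.1 gives $\mathbb E\langle X,Z\rangle\le\mathcal M_R(q)$ and $\mathcal W_{R'}(\nu)\ge\frac2\pi\mathcal M_{R'}(\nu)$. Divide by $\lambda$ and use $\xi/\lambda=\alpha/\gamma$. For the last assertion, take $R'=R$. ∎

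### B.3. Proof of Theorem 3.3

The convex function $h_{\mathcal S}$ is differentiable almost everywhere, so $X^*$ is almost surely unique. Every neighborhood of $X^*$ has positive $p$-mass. Thus $\pi_{\lambda Z,\xi}$ concentrates at $X^*$ as $\lambda\to\infty$, and bounded convergence gives the $L^2$ limits.

Let $w=\mathbb E\,h_{\mathcal S}(Z)$. By Proposition 3.1,

$$\mathcal M(V)\ge\mathbb E\langle V,Z\rangle\to w,\qquad \mathcal M(\nu)\le\frac\pi2\mathcal W_\infty(\nu)\le\frac\pi2w\quad\text{for all $\nu$ on }\mathcal S .$$

This proves the first bound.

For the second, the case $w=0$ is trivial, so rescale to $w=1$. Considering two points of $\mathcal S$ gives $\mathrm{diam}\,\mathcal S\le\sqrt{2\pi}\,w$. Every law on the convex hull of $\mathcal S$ therefore has $\mathrm{mmse}(s)\le\min\{\pi,d/s^2\}$. It follows that

$$\int_{1/(4\pi)}^{4d}\mathrm{mmse}_V(s)\,ds\ge\frac12-o(1).$$

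If $a\ge0$, this gives $\liminf\mathcal M^{(a)}(V)\ge1/(8\pi)$. Splitting the integral at $s=d$ gives $\mathrm{OPT}^{(a)}\le d^a\big(\frac\pi2+\frac1{1-a}\big)$.

If $a<0$, it gives $\liminf\mathcal M^{(a)}(V)\ge d^a/8$. Splitting at $s=1$ gives $\mathrm{OPT}^{(a)}\le\frac\pi{1+a}+\frac\pi2$.

In both cases the ratio is at least $(1-|a|)d^{-|a|}/70$. ∎

### B.4. Proof of Corollary 3.4

The majorizing measure theorem provides reference sets with $\sup_{\mathcal S}\mathcal N_S\le Cw$ (Talagrand, 2014, Chapter 2). It remains to show $\mathbb E\mathcal N_S(X^*)\ge cw$ for all reference sets. We may assume that this expectation is finite.

Let $x_j$ be a point of $S_j$ nearest to $X^*$. Let $G_j$ be the maximum of $\langle Z,u\rangle$ over the normalized nonzero differences $u$ between $S_{j+1}$ and $S_j$. There are at most $2^{2^{j+2}}$ such vectors. A union bound gives $\sum_j\mathbb E(G_j-C2^{j/2})_+\le1/(2\sqrt{2\pi})$ for a universal $C$. Hence

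$$w=\sum_j\mathbb E\langle Z,x_{j+1}-x_j\rangle\le2C\,\mathbb E\mathcal N_S(X^*)+\frac{\mathrm{diam}\,\mathcal S}{2\sqrt{2\pi}}\le2C\,\mathbb E\mathcal N_S(X^*)+\frac w2.\qquad∎$$

### B.5. Proof of Theorem 3.5

Call $\ell(x)=\langle y,x\rangle-\xi|x|^2/2$ an *exponent*. Fix a nonempty finite set $A$ and $\delta>0$. Say that $\ell$ *shields* a point $b$ if there is $v\in A$ with $\ell\ge\ell(b)$ throughout $v+\delta\mathbb B$.

**Lemma B.2.** *For all $N,m$, there are a finite set $A'\subset A+\delta\mathbb B$ and a constant $C$ with the following property. Let $f=\sum_{i=1}^NP_ie^{\ell_i}$, where the $P_i$ are polynomials of degree at most $m$ and every $\ell_i$ shields $b\in\mathbb B$. Then*

$$|f(b)|\le C\max_{x\in A'}|f(x)|.$$

The constant does not depend on the size of the exponents or on their separation.

*Proof.* **Step 1: bounded exponents.** Let $g_n\not\equiv0$ be sums of the stated form whose exponents have uniformly bounded coefficients. We claim that, after multiplication by positive scalars, a subsequence converges locally uniformly to a nonzero entire function.

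Write $g_n(x)=\tilde g_n(x,-|x|^2/2)$, where $\tilde g_n(w)=\sum_iP_i(w)e^{\langle\zeta_i,w\rangle}$ and $\zeta_i\in\mathbb R^{d+1}$. For each coordinate $j$,

$$\prod_i(\partial_j-\zeta_{ij})^{m+1}\tilde g_n=0 .$$

The common solutions of these equations are spanned by products of one-variable fundamental solutions, which are entire in $(\zeta,w)$. So $g_n$ is a positive multiple of $G(\vartheta_n,\cdot)$, where $G$ is a fixed entire function. Here $\vartheta_n$ consists of the $\zeta_i$ and a unit coefficient vector. Pass to a subsequence with $\vartheta_n\to\vartheta_0$, and expand $G(\vartheta,x)=\sum_\beta c_\beta(\vartheta)x^\beta$.

The ring of holomorphic germs at $\vartheta_0$ is Noetherian. Hence finitely many $c_\beta$, with $\beta\in J$, generate the ideal of all of them. We use division with bounds (Gunning & Rossi, 1965, Section II.D). It provides a compact neighborhood $\Theta$ of $\vartheta_0$ and a constant $C_1$ such that every entire $F$ whose germ lies in this ideal satisfies

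$$F=\sum_{\beta\in J}F_\beta c_\beta\ \text{ on }\Theta,\qquad\sup_\Theta|F_\beta|\le C_1\sup_\Theta|F| .$$

Therefore $|c_\beta(\vartheta)|\le C_1|J|\sup_\Theta|c_\beta|\cdot\max_{\beta'\in J}|c_{\beta'}(\vartheta)|$ on $\Theta$. Since $G$ is entire, $\sum_\beta\sup_\Theta|c_\beta|\,r^{|\beta|}<\infty$ for every $r$. So the functions $G(\vartheta_n,\cdot)/\max_J|c_\beta(\vartheta_n)|$ are locally bounded on $\mathbb C^d$. By Montel's theorem a subsequence converges, and its limit has a Taylor coefficient of modulus one. This proves the claim.

**Step 2: arbitrary exponents.** Let $x_1,x_2,\ldots$ be dense in $A+\delta\mathbb B$. If the lemma fails, there are admissible pairs $(f_n,b_n)$ with

$$|f_n(b_n)|>n\max_{k\le n}|f_n(x_k)|.\tag{3}$$

We pass to subsequences freely. Each difference of two exponents then either has bounded coefficients or has coefficient norm tending to infinity. Group the exponents with bounded differences into clusters, and discard clusters whose terms sum to zero. By Step 1,

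$$f_n=\sum_ce^{L_{c,n}}g_{c,n},\qquad g_{c,n}\to g_c\not\equiv0\ \text{ locally uniformly},$$

where $L_{c,n}$ is one exponent of cluster $c$ plus a constant.

We may assume that a fixed cluster $c^*$ maximizes $L_{c,n}(b_n)$, and that a fixed $v\in A$ witnesses its shielding of $b_n$. Then $|f_n(b_n)|\le C_2e^{L_{c^*,n}(b_n)}$.

For $c\ne c'$, the polynomial $L_{c,n}-L_{c',n}$ has coefficient norm tending to infinity. After normalization, it converges to a nonzero polynomial. Choose $x_k$ in the interior of $v+\delta\mathbb B$, outside the zero sets of these limits and of all $g_c$. This is possible because those sets are closed and nowhere dense.

At $x_k$, all the differences $L_{c,n}-L_{c',n}$ tend to $\pm\infty$, so one cluster dominates. For some $c_0>0$ and all large $n$,

$$|f_n(x_k)|\ge c_0\,e^{\max_cL_{c,n}(x_k)}\ge c_0\,e^{L_{c^*,n}(b_n)}\ge(c_0/C_2)|f_n(b_n)| .$$

This contradicts (3). ∎

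**Lemma B.3.** *Let $A$ be a finite subset of the sphere of radius $\rho\le1-\delta$, with $h_A(y)\ge\theta_0|y|$ for all $y$, where $\theta_0\le1/2$. Let $B$ be a compact subset of the unit sphere. Suppose that, for a uniform unit vector $u$,*

$$\mathbb P\big(h_B(u)>\theta_0-\delta\big)\le\varepsilon_0:=\delta^2/(Q+2).\tag{4}$$

*For every $m$, there is a family $\mathcal P$ of laws on $\mathbb B$, each with a rotated copy of $B$ in its support, with the following property. Every sampler that makes at most $Q$ order-$m$ queries and is $\delta$-valid on $\mathcal P$ satisfies $\mathbb E\,\mathrm{dist}(\hat X,A)^2\le(6\delta)^2$ for some $p\in\mathcal P$.*

*Proof.* Take $A'$ and $C$ from Lemma B.2 with $N=Q+1$. Let $O$ be a Haar-distributed orthogonal matrix, and let $\nu_O$ be the image under $O$ of a fixed law with support $B$. Define

$$\mu=\sum_{x\in A'}(1+\varsigma g_x)\,\delta_x+\omega\nu_O ,$$

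where $\delta_x$ is a point mass and the $g_x$ are independent standard Gaussians. Choose $\varsigma>0$ so that all weights $1+\varsigma g_x$ lie in $[\frac12,\frac32]$ with probability at least $1-\varepsilon_0/2$. The family $\mathcal P$ consists of the normalizations of $\mu$ with weights in this range. We choose $\omega>0$ below.

We give the sampler more information: the total mass of $\mu$, and the unnormalized integrals against $\mu$. We extend the sampler arbitrarily to transcripts that no member of $\mathcal P$ produces.

Call $y$ *good* if $h_{OB}(y)\le(\theta_0-\delta)|y|$. In particular, $y=0$ is good. A query with good $y$ shields every $b\in OB$. Indeed, choose $v\in A$ with $\langle y,v\rangle\ge\theta_0|y|$. Every $x\in v+\delta\mathbb B$ then has $\langle y,x\rangle\ge\langle y,b\rangle$ and $|x|\le|b|$.

Fix $O$ and the internal randomness, and stop the sampler just before its first bad query. By Lemma B.2, every $f$ in the span of the queried functions satisfies

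$$\Big|\int f\,d\nu_O\Big|\le C\|f\|_{\ell^2(A')}.\tag{5}$$

Apply Gram–Schmidt in $\ell^2(A')$ to these functions, in the order in which they are queried. A function whose residual vanishes on $A'$ gives no new information, by (5). Every other function produces a unit residual $f_j$, determined by the past and orthogonal to the earlier ones.

Given the past, $\int f_j\,d\mu$ is Gaussian with variance $\varsigma^2$. Its mean differs by at most $C\omega$ from its mean when $\omega=0$. There are at most $|A'|$ residuals. By the chain rule, the KL divergence between the stopped transcripts for $\omega$ and for $0$ is at most

$$|A'|\,C^2\omega^2/(2\varsigma^2).$$

By Pinsker's inequality, we can choose $\omega$ so that their total variation distance is at most $\varepsilon_0/2$. This choice depends on neither $O$ nor the sampler.

When $\omega=0$, the unstopped run is independent of $O$. By (4), all $Q$ queries and the output $\hat X$ are then good with probability at least $1-(Q+1)\varepsilon_0$. Transferring this event to $\omega>0$ and averaging, we find $p\in\mathcal P$ for which $\hat X$ is good with probability at least $1-\delta^2$.

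If $\hat X$ is good and $b\in OB$, then $|\hat X-b|^2\ge|\hat X|^2-|\hat X|+1\ge3/4$. Also $\mathrm{dist}(\hat X,A)\le2$ always holds. Considering whether the nearest support point lies in $A'$ or in $OB$ gives

$$\mathrm{dist}(\hat X,A)\le3\,\mathrm{dist}(\hat X,\mathcal S)+\delta+2\cdot\mathbf 1\{\hat X\text{ is bad}\}.$$

The right side has $L^2$ norm at most $6\delta$. ∎

**The visible set.** For large $d$ and every $\theta\in(0,\frac12]$, there is a set $A_\theta$ of unit vectors with

$$h_{A_\theta}(y)\ge\theta|y|\ \text{ for all }y,\qquad\log|A_\theta|\le\frac d2\log\frac1{1-\theta^2}+5\log d.\tag{6}$$

To see this, note that the density of $u_1$ is at least $\frac12(1-x^2)^{d/2}$ on $(-1,1)$. So the cap $\{u_1\ge\theta+d^{-2}\}$ has measure $\mu_0\ge\frac14d^{-2}(1-\theta^2)^{d/2}$. Draw $\lceil d^2/\mu_0\rceil$ independent uniform points. They miss a given cap of this size with probability at most $e^{-d^2}$. A union bound over a $d^{-2}$-net, of size at most $(3d^2)^d$, proves (6).

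In each case below, $A=\rho A_\theta$ and $\theta_0=\rho\theta$. For $a\ge0$, the hidden set is

$$B_r=\{\sqrt{1-r^2}\,e_1+ru:\ |u|=1,\ u\perp e_1\}.$$

It satisfies $h_{B_r}(u)\le|u_1|+r$, and we use the cap bound $\mathbb P(|u_1|>x)\le2e^{-dx^2/2}$. On the instance supplied by Lemma B.3, write $\hat X=V_1+V_2$ with $V_1\in A$ and $\mathbb E|V_2|^2\le(6\delta)^2$.

**Case $a=0$.** For a small $\tau>0$, set

$$\theta=\tau,\qquad\rho=1-\tau,\qquad\delta=\tau^3,\qquad r=(1-3\tau)\tau .$$

Then $\theta_0-\delta-r\ge\tau^2$, so (4) holds with $Q=\lfloor e^{\tau^4d/4}\rfloor$ for large $d$. Lemma B.1 and (6) give, for large $d$,

$$\mathcal M(\hat X)\le\frac{\sqrt{2\log|A|}}{1-\tau}+\frac{3\pi\delta\sqrt d}\tau\le(1+O(\tau))\,\tau\sqrt d,\qquad \mathrm{OPT}\ge(1-O(\tau))\,\frac\pi2\,\tau\sqrt d .$$

Choosing $\tau$ small in terms of $\varepsilon$ proves (i).

**Case $0<a<1$.** Let $L=C'_a\log Q$, and set $\theta=\sqrt{L/d}$, $\rho=1/2$ and $r=\theta/8$. For large $d$, we have $\theta_0-\delta-r\ge\theta/4$. The probability in (4) is thus at most $2e^{-L/32}$. Since $Q\ge d$, a large $C'_a$ ensures (4) and $\log|A|\le2L$. A small $c_a$ ensures $\theta\le1/2$. As $\delta^{1-a}=1/d$, Lemma B.1 gives

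$$\mathcal M^{(a)}(\hat X)=O_a\big(L^{(1+a)/2}\big),\qquad\mathrm{OPT}^{(a)}=\Omega_a\big(\theta^{1-a}d^{(1+a)/2}\big).$$

The ratio is $O_a((L/d)^a)$.

**Case $-1<a<0$.** Let $n=\lceil C'_a\log Q\rceil$, and let $B$ be the unit sphere of an $n$-dimensional subspace. Set $\theta=1/2$ and $\rho=6\sqrt{n/d}$, which is at most $1/2$ for small $c_a$. Then $\theta_0-\delta\ge2\sqrt{n/d}$.

The projection of $u$ onto the subspace has norm above $2\sqrt{n/d}$ with probability at most $e^{-n/2}$ (Dasgupta & Gupta, 2003). So (4) holds for large $C'_a$. Since $\mathbb E|\hat X|^2\le(\rho+6\delta)^2$, Lemma B.1 gives

$$\mathcal M^{(a)}(\hat X)=O_a\big(\rho^{1-a}d^{(1+a)/2}\big),\qquad\mathrm{OPT}^{(a)}=\Omega_a\big(n^{(1+a)/2}\big).$$

The ratio is $O_a((n/d)^{|a|})$. This proves (ii). ∎

**Remark B.4.** Suppose that the oracle instead returns moments of a law within total variation distance $\eta$ of the posterior. Then masking is unnecessary. Take $p\propto\sum_{v\in A}\delta_v+\eta\nu_O$. At every good query, the hidden component has posterior mass at most $\eta$, so the oracle may omit it. The same bounds follow with hidden mass $\eta/(|A|+\eta)\ge\eta e^{-O(d)}$.

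### B.6. Proof of Proposition 3.1

**Step 1: reduction.** The functional $\mathcal W_R$ is $\sqrt d$-Lipschitz for the Wasserstein distance $W_2$, by gluing couplings and data processing. The functional $\mathcal M_R$ is $W_2$-continuous by Lemma B.1. So we may assume that

$$\nu=(1-\eta)\nu_0+\eta\,\mathcal N(0,\mathrm{Id}),$$

with $\nu_0$ finitely supported and $\eta>0$. Then $I=I_\nu$ decreases continuously from $\infty$ to $0$.

Let $V\sim\nu$, and let $e^{-W}$ be the density of $Y=V/\sigma+Z'$. We have $\nabla^2W\preceq\mathrm{Id}$. Moreover, $W$ is a positive quadratic plus a function that decays rapidly together with its derivatives. Hence $\nabla^2W\succeq c\,\mathrm{Id}$ outside a compact set $\mathcal K$. All constants below are locally uniform in $\sigma$.

Let $U=\nabla\phi$ be the Brenier map from the standard Gaussian to the law of $Y$. Both densities are smooth and positive, so $U$ is a smooth diffeomorphism (Cordero-Erausquin & Figalli, 2019). Since $\nabla^2W\preceq\mathrm{Id}$, Caffarelli's contraction theorem (2000) makes $U^{-1}$ 1-Lipschitz. Thus $H=\nabla^2\phi\succeq\mathrm{Id}$.

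Expectations of functions of $z$ are Gaussian. For a matrix field $M$, define $(\nabla^*M)_i=\sum_j(z_j-\partial_j)M_{ij}$. Integration by parts gives

$$\mathbb E\langle\nabla^*M,\nabla^*N\rangle=\mathbb E\sum M_{ij}N_{ij}+\mathbb E\sum\partial_kM_{ij}\,\partial_jN_{ik}.\tag{7}$$

For $0\le\epsilon\le1$, put $M^\epsilon=(H+\epsilon)^{-1}$ and $s_\epsilon=\nabla^*M^\epsilon$. Direct differentiation gives

$$(H+\epsilon)s_\epsilon=\nabla\big(\tfrac12|z|^2+\log\det(H+\epsilon)\big).\tag{8}$$

The Monge–Ampère equation reads $f:=\log\det H=W(U)-|z|^2/2+\text{const}$. It gives $s_0=\nabla W(U)$.

**Step 2: regularity.** The operator $L=\mathrm{Tr}(H^{-1}\nabla^2\,\cdot\,)-\langle s_0,\nabla\,\cdot\,\rangle$ is symmetric for the Gaussian measure. It satisfies $Lz=-s_0$ and $LU=-z$, so

$$Lf=\mathrm{Tr}\big(\nabla^2W(U)H\big)-\mathrm{Tr}\,H^{-1}.$$

For a large $C_0$, the inequality $f>C_0$ forces $U\notin\mathcal K$ and $Lf\ge cd\,e^{f/d}-d\ge0$. The function $v=(f-C_0)_+$ is square integrable. Testing against $\chi^2v$ for a cutoff $\chi$ gives

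$$\mathbb E\,\chi^2\langle\nabla v,H^{-1}\nabla v\rangle\le4\,\mathbb E\,v^2|\nabla\chi|^2 .$$

Letting $\chi\uparrow1$ shows that $v$ is constant. It vanishes on $U^{-1}(\mathcal K)$, so $\mathrm{Id}\preceq H\preceq e^{C_0}\mathrm{Id}$.

At each point, use an eigenbasis of $H$ with eigenvalues $h_i$. Put $c_i=1/h_i$ and $m_i=1/(h_i+\epsilon)$, so that $\partial_kM^\epsilon_{ij}=-m_im_j\phi_{ijk}$. Apply (7) with $M=N=\chi M^0$, and absorb the cutoff terms by Cauchy–Schwarz. Since $s_0\in L^2$, this gives

$$\mathcal T:=\mathbb E\sum\phi_{ijk}^2c_i^2c_jc_k<\infty ,$$

as in Kolesnikov (2013). Thus $\nabla^3\phi$ and all $s_\epsilon$ are bounded in $L^2$.

The map $\sigma\mapsto U_\sigma$ is locally Lipschitz into $L^2$, by the argument of Manole et al. (2024). Indeed, for any coupling of $Z$ with $Y'\sim\mathrm{law}(U_{\sigma'}(Z))$, the gap $\mathbb E[\phi(Z)+\phi^*(Y')-\langle Z,Y'\rangle]$ is comparable to $\mathbb E|Y'-U_\sigma(Z)|^2$. The gap is minimized by $Y'=U_{\sigma'}(Z)$. So $\|U_{\sigma'}-U_\sigma\|_{L^2}$ is at most a constant times the $W_2$ distance between the two laws. In particular, $U_\sigma$ is differentiable for almost every $\sigma$.

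**Step 3: a projection inequality.** Put $\langle v,w\rangle_*=\mathbb E\langle v,H^{-1}w\rangle$. Let $\Pi$ be the orthogonal projection onto gradient fields for this inner product, and let $\Pi^\perp=1-\Pi$. We claim that

$$\mathbb E\langle s_\epsilon,\Pi s_0\rangle\ge\mathbb E\,\mathrm{Tr}(M^\epsilon H^{-1}).\tag{9}$$

First, every smooth symmetric field $M$ with $M,\nabla M\in L^2$ satisfies

$$\|\Pi^\perp\nabla^*M\|_*^2\le\frac12\|\mathsf a\|^2,\qquad\mathsf a_{jik}=\sqrt{\frac{h_j}{h_ih_k}}\,(\partial_kM_{ij}-\partial_iM_{kj}).\tag{10}$$

This is a Bochner–Kodaira estimate for the complete metric $H$ with Gaussian weight. To prove it, let $\Omega$ be a smooth, compactly supported, antisymmetric field. Consider the 2-form $\Psi=H\Omega H$. With a suitable sign convention, the adjoint of the exterior derivative is $\mathrm d^*\Psi=H\nabla^*\Omega$. Since $\phi_{ijk}$ is symmetric, this equals $\nabla^*(H\Omega)$.

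Set $\mathsf b_{jik}=\sqrt{h_ih_k/h_j}\,\partial_j\Omega_{ik}$. Using (7), with the terms in $\phi_{ijk}$ canceling by antisymmetry, we obtain

$$\|\mathrm d^*\Psi\|_*^2=\mathbb E\,\mathrm{Tr}(\Omega^\top H\Omega)+\mathbb E\sum\mathsf b_{jik}\mathsf b_{kij}.$$

Likewise,

$$\|\mathrm d\Psi\|^2=\frac16\mathbb E\sum(\mathsf b_{jik}+\mathsf b_{ikj}+\mathsf b_{kji})^2=\frac12\|\mathsf b\|^2-\mathbb E\sum\mathsf b_{jik}\mathsf b_{kij}.$$

Equation (7) also gives $\langle\nabla^*M,\mathrm d^*\Psi\rangle_*=\frac12\mathbb E\sum\mathsf a_{jik}\mathsf b_{jik}$. Hence

$$\langle\nabla^*M,\mathrm d^*\Psi\rangle_*^2\le\frac12\|\mathsf a\|^2\big(\|\mathrm d^*\Psi\|_*^2+\|\mathrm d\Psi\|^2\big).$$

For a complete metric, smooth compactly supported forms are dense in $\mathrm{dom}\,\mathrm d\cap\mathrm{dom}\,\mathrm d^*$ in the graph norm (Demailly, 2012, Section VIII.3). So the inequality extends to this domain. The range of $\Pi^\perp$ is the closure of the range of $\mathrm d^*$. We may restrict to closed $\Psi$, since forms orthogonal to the closed ones lie in $\ker\mathrm d^*$. This proves (10).

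Now take $M=M^0-M^\epsilon$. Then

$$|\partial_kM_{ij}-\partial_iM_{kj}|=|\phi_{ijk}|\,|h_k-h_i|\,(c_ic_jc_k-m_im_jm_k)\le|\phi_{ijk}|\,c_j|c_i-c_k| .$$

Since $(c_i-c_k)^2\le c_i+c_k$, inequality (10) gives $\|\Pi^\perp(s_0-s_\epsilon)\|_*^2\le\mathcal T$. By (8), $\Pi^\perp(Hs_\epsilon)=-\epsilon\Pi^\perp s_\epsilon$. Therefore

$$\mathbb E\langle s_\epsilon,\Pi s_0\rangle=\mathbb E\langle s_\epsilon,s_0\rangle+\epsilon\langle\Pi^\perp s_\epsilon,\Pi^\perp s_0\rangle_*\ge\mathbb E\langle s_\epsilon,s_0\rangle-\frac14\mathcal T .$$

Finally, (7) and $m_i\ge c_i/2$ give $\mathbb E\langle s_\epsilon,s_0\rangle\ge\mathbb E\,\mathrm{Tr}(M^\epsilon H^{-1})+\frac14\mathcal T$. This proves (9).

**Step 4: evolution in $\sigma$.** The map $T=\sigma U$ transports the Gaussian to the law of $V+\sigma Z'$, and $\mathbb E[Z'\mid Y]=\nabla W(Y)$. Differentiating $\mathbb E\,\psi(T)=\mathbb E\,\psi(V+\sigma Z')$ for test functions $\psi$ shows that $\dot T-s_0$ is $*$-orthogonal to gradients. Since $\dot T$ is a gradient, we get $\sigma\dot U=\Pi s_0-U$.

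The field $Hz=\nabla(\langle z,U\rangle-\phi)$ is a gradient, so $\mathbb E\langle z,\Pi s_0\rangle=\mathbb E\langle z,s_0\rangle=\mathbb E\,\mathrm{Tr}\,H^{-1}$. As $\mathbb E\,\mathrm{Tr}\,H=\mathbb E\langle z,U\rangle$, this gives

$$\sigma\frac d{d\sigma}\mathbb E\,\mathrm{Tr}\,H=\mathbb E\,\mathrm{Tr}(H^{-1}-H).\tag{11}$$

Let $n_\epsilon(\sigma)=\mathbb E\log\det(H+\epsilon)$. Concavity gives $n_\epsilon(\sigma')-n_\epsilon(\sigma)\le\mathbb E\langle s_\epsilon,U_{\sigma'}-U_\sigma\rangle$. So $n_\epsilon$ is locally Lipschitz, and $\dot n_\epsilon=\mathbb E\langle s_\epsilon,\dot U\rangle$ almost everywhere. By (9),

$$\sigma\dot n_\epsilon\ge\mathbb E\,\mathrm{Tr}\big[M^\epsilon(H^{-1}-H)\big].\tag{12}$$

**Step 5: the lower bound.** A change of variables gives $I(\sigma)=\mathbb E\log\det H$. For $h\ge1$, define

$$\kappa(h)=\frac\pi2(h-1)-\int_0^{\pi/2}\sin\theta\,\log\frac{h+\sin\theta}{1+\sin\theta}\,d\theta .$$

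Then $\kappa'=hJ$, where $J(h)=\int_0^{\pi/2}(h+\sin\theta)^{-1}d\theta$. In particular, $\kappa\ge0$. Integrating the $\theta$-derivative of $\cos\theta/(h+\sin\theta)$ gives $(h^2-1)J'+hJ=1/h$. It follows that

$$\kappa(h)+(h^{-1}-h)\kappa'(h)=-\log h ,$$

because the two sides agree at $h=1$ and have equal derivatives.

By (11) and (12), $\frac d{d\sigma}\big[\sigma\mathbb E\,\mathrm{Tr}\,\kappa(H)\big]\le-I(\sigma)$. Hence $\int_\sigma^\infty I\le\sigma\mathbb E\,\mathrm{Tr}\,\kappa(H)$. Also $\kappa'(h)\le\frac\pi2-\frac1{h+1}$, which implies $\log h+\kappa(h)\le\frac\pi2(h-h^{-1})$.

For $0<R<\infty$, choose $\sigma$ with $I(\sigma)=R$. Then

$$\mathcal M_R(\nu)=\sigma R+\int_\sigma^\infty I\le\frac\pi2\,\sigma\,\mathbb E\,\mathrm{Tr}(H-H^{-1}).$$

The vector $Z=U^{-1}(Y)$ is standard Gaussian and has $I(V;Z)=R$. Integration by parts in $Z$ and in $Z'$ gives

$$\mathbb E\langle V,Z\rangle=\sigma\mathbb E\langle Y-Z',Z\rangle=\sigma\mathbb E\,\mathrm{Tr}(H-H^{-1}).$$

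So $\mathcal M_R\le\frac\pi2\mathcal W_R$. The case $R=0$ is trivial, and $R=\infty$ follows by monotone convergence.

**Step 6: the upper bound.** Let

$$u(\sigma)=\mathcal W_\infty(V+\sigma Z')-\sigma d=\sigma\mathbb E\,\mathrm{Tr}(H-\mathrm{Id}).$$

By (11), $-u'=\mathbb E\,\mathrm{Tr}(\mathrm{Id}-H^{-1})\le I$. Cauchy–Schwarz gives $u\le\mathbb E|V|^2/(2\sigma)$, so $u(\sigma)\le\int_\sigma^\infty I$.

Take any coupling with $I(V;Z)\le R<\infty$. Conditionally on $V$, couple $Z$ optimally with a standard Gaussian $Z'$. Then $Z'$ is independent of $V$, and Talagrand's transport inequality (1996) gives $\mathbb E|Z-Z'|^2\le2R$. Hence

$$\mathbb E\langle V,Z\rangle=\mathbb E\langle V+\sigma Z',Z\rangle-\sigma d+\frac\sigma2\mathbb E|Z-Z'|^2\le\int_\sigma^\infty I+\sigma R .$$

Taking the infimum over $\sigma$ gives $\mathcal W_R\le\mathcal M_R$. For $R=\infty$, take $Z'$ independent of $(V,Z)$ and let $\sigma\to0$. ∎
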